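\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bg}{\mathbf{G}}
\newcommand{\bh}{\mathbf{H}}
\newcommand{\bk}{\mathbf{K}}
\newcommand{\bs}{\mathbf{S}}
\allowdisplaybreaks

\begin{document}

\title{Private Retrieval of More Than Half of the Messages:\\ Message Size at Capacity and Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how short the messages can be in multi-message private information retrieval (MPIR) at capacity. A user retrieves $P$ out of $M$ messages from $N\geq 2$ non-colluding replicated databases, in one round, with zero error and perfect privacy. For $P\geq\frac M2$, Banawan and Ulukus found the sum capacity and attained it with MDS codes and messages of about $N^2\log M$ bits. For $\frac M2<P\leq M-3$, we show that the smallest message size at which the capacity is attained exactly is $\Theta\big(N\log\frac Mg\big)$ bits, where $g=\lceil\frac{M-P}{N}\rceil$. The lower bound holds for linear and non-linear schemes. It rests on a structure result: in every capacity-achieving scheme with $\frac M2<P<M$, each answer identifies an error-correcting code of minimum distance greater than $P$. Conversely, every non-binary linear code of length $M$ with this distance and dimension at least $(1-\frac1N)(M-P)$ gives a capacity-achieving scheme with $N$ symbols per message. MDS codes are therefore unnecessary, and for fixed $N$ and $\frac PM$ the message size need not grow with $M$. Our bounds are within a factor $2+o(1)$ when $\frac Mg$ and $N+M-P$ tend to infinity, and they both equal $(1+o(1))N\log M$ if in addition $g=M^{o(1)}$. In contrast, for fixed $N$ and fixed $\frac PM\in[\frac12,1)$, one-bit messages suffice to bring the expected download within $e^{-\Omega(M)}$ of the optimum.
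\end{abstract}

\section{Introduction}

Private information retrieval (PIR) allows a user to read from replicated databases while hiding from each database what is being read \cite{Chor}. In the original formulation each message is a single bit. The information-theoretic formulation lets the messages be arbitrarily long, ignores the upload, and asks for the capacity, which is the largest number of desired bits per downloaded bit. Sun and Jafar found the capacity for one desired message \cite{SJ}.

A capacity result does not say how long the messages must be. For one desired message out of $M$, stored in $N$ databases, this question has been studied in depth. Reference \cite{SJlength} attains the capacity with $N^{M-1}$ symbols per message. Reference \cite{TSC} reduces this to $N-1$ symbols by letting the answer length depend on the query, and proves that $N-1$ is optimal within a class of decomposable schemes. Message size and field size for colluding databases are treated in \cite{ZX,XZ,DPKK}.

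In multi-message PIR (MPIR), the user wants $P$ messages at once. Banawan and Ulukus \cite{BU} showed that for $P\geq\frac M2$ the sum capacity is
\begin{align}\label{capacity}
C_s^P=\frac{1}{1+\frac{M-P}{PN}}
\end{align}
Their scheme splits each message into $N^2$ symbols and mixes the messages with an MDS code of length $M$, over a field with at least $M$ elements. Each message thus has at least $N^2\log M$ bits. They note this field size requirement, and they have a second scheme without it, but the two schemes overlap only at $P=\frac M2$. Since the rate in (\ref{capacity}) cannot be improved, what remains open for $P>\frac M2$ is whether the MDS code is needed and how far the messages can be shortened. For example, with $M=5$, $P=3$, $N=2$, the scheme in \cite{BU} uses four symbols of $\F_5$, so that a message takes $625$ values. We will see that $9$ values are enough.

Several later works address the complexity of MPIR. References \cite{WHS1,WHS2} give schemes with few symbols per message, which attain the capacity when $P$ divides $M$. Reference \cite{HWS} optimizes a class of schemes that use only additions. These work over every field, but in general they fall short of (\ref{capacity}) for $P>\frac M2$. Reference \cite{H} computes the number of symbols per message in the second scheme of \cite{BU}, and \cite{IH} bounds this number from below by a divisibility argument for balanced linear schemes with coefficients in $\{0,1\}$. We are not aware of an earlier lower bound on the MPIR message size in bits that covers arbitrary schemes.

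In this paper, we determine the minimum message size at capacity up to an absolute constant factor, for all $N\geq2$ and $\frac M2<P\leq M-3$. We do so by relating it, in both directions, to the smallest alphabet that carries a code of a given rate and distance. The scheme needs only a $1-\frac1N$ fraction of the dimension of an MDS code. Algebraic geometry codes provide this over an alphabet whose size is bounded in terms of $N$ and $\frac PM$. The converse shows that every capacity-achieving scheme contains a code with nearly these parameters, to which a Plotkin-type bound applies. We also show that this cost belongs to attaining the capacity exactly. For fixed $N$ and fixed $\frac PM\in[\frac12,1)$, one-bit messages come exponentially close to it in expected download.

We borrow several ideas. The converse starts from the inequalities of \cite{BU} and examines when they are tight, as \cite{TSC} does for a single message. Here the structure of the answers is derived from tightness and need not be assumed. Both of our schemes download syndromes of overlapping data, as in distributed source coding \cite{SW,Wyner}. Algebraic geometry codes have been used before to reduce the field size in secure PIR with colluding databases \cite{MKH,GFXW}.

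\section{Problem Formulation}

There are $M$ independent messages $W_1,\ldots,W_M$, each uniform on a finite alphabet $\cx$ with $|\cx|\geq2$. The \emph{message size} is $L=\log|\cx|$ bits, and all logarithms are to base 2. Each of $N\geq2$ databases stores all the messages. We write $[M]=\{1,\ldots,M\}$, $W_\cs=(W_i:i\in\cs)$ and $\bar\cs=[M]\setminus\cs$.

The user wants $W_\cp$ for a set $\cp\subseteq[M]$ of size $P$. It draws queries $Q_1^{[\cp]},\ldots,Q_N^{[\cp]}$ from finite sets, independently of the messages. Database $n$ returns an answer $A_n^{[\cp]}$ that is a function of $Q_n^{[\cp]}$ and $W_{[M]}$. The privacy constraint is that, for each $n$, the distribution of $Q_n^{[\cp]}$ does not depend on $\cp$. The reliability constraint is
\begin{align}
H\big(W_\cp\,\big|\,A_{1:N}^{[\cp]},Q_{1:N}^{[\cp]}\big)=0
\end{align}
The sum rate is $PL/D$, where
\begin{align}\label{download}
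D=\sum_{n=1}^N H\big(A_n^{[\cp]}\,\big|\,Q_n^{[\cp]}\big)
\end{align}
By privacy, $D$ does not depend on $\cp$. Throughout, we let
\begin{align}
r=M-P,\qquad g=\Big\lceil\frac rN\Big\rceil
\end{align}
For $P\geq\frac M2$, a scheme is \emph{capacity-achieving} if its sum rate equals (\ref{capacity}), that is, if $D=(P+\frac rN)L$. We denote by $L^*=L^*(M,P,N)$ the smallest message size of such a scheme.

The cost in (\ref{download}) is at most the expected number of downloaded bits, and at most the cost $\sum_nH(A_n^{[\cp]})$ used in \cite{BU}. Hence, our lower bounds on $L^*$ hold under those measures as well. So do our upper bounds on $L^*$, because they use answers of fixed length.

A code of length $M$ over $q$ symbols with minimum distance at least $P+1$ has at most $q^r$ words, and it is MDS if equality holds. For an integer $j\geq1$, let $q(j)$ be the smallest integer $q\geq2$ for which there is a code with
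\begin{align}\label{codeparams}
\text{length } M,\qquad \text{minimum distance}\geq P+1,\qquad \text{size}\geq q^{\,r-r/j}
\end{align}
Let $q_{\rm lin}(j)$ be the smallest prime power $q\geq3$ for which there is an $\F_q$-linear code satisfying (\ref{codeparams}).

\section{Main Results and Discussions}

Our first result bounds $L^*$ on both sides by the same coding problem.

\begin{theorem}\label{thm1}
For $N\geq2$ and $\frac M2<P<M$,
\begin{align}\label{sandwich}
(N-1)\log q(N-1)\;\leq\; L^*\;\leq\; N\log q_{\rm lin}(N)
\end{align}
\end{theorem}

The upper bound is proved in Section~\ref{sec:ach} and the lower bound in Section~\ref{sec:code}. The two sides differ only in having $N-1$ in place of $N$, and in the linearity of the code. The lower bound is informative for $N\geq3$. The next theorem gives explicit bounds, which also cover $N=2$.

\begin{theorem}\label{thm2}
For $N\geq2$ and $\frac M2<P\leq M-3$,
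\begin{align}\label{explicit}
(N-1)\max\Big\{1,\,\log\frac{P}{8g}\Big\}\;\leq\; L^*\;\leq\; N\min\Big\{\log(2M),\;2\log\frac{10M}{g}\Big\}
\end{align}
If in addition $r\geq N+6$, then
\begin{align}\label{sharp}
L^*\geq\frac{r}{r+3}\,N\log\frac{P}{4r}
\end{align}
\end{theorem}

The upper bound is proved in Section~\ref{sec:choice} and the lower bounds in Section~\ref{sec:plotkin}. Some restriction on $r$ is necessary. If $r=1$, or if $r=N=2$, then the ternary repetition code satisfies (\ref{codeparams}) with $j=N$, and $L^*\leq N\log3$ for every $M$.

The following corollary gives the order of $L^*$.

\begin{corollary}\label{cor1}
For $N\geq2$ and $\frac M2<P\leq M-3$,
\begin{align}
\frac1{10}\,N\log\frac Mg\;\leq\; L^*\;\leq\;9\,N\log\frac Mg
\end{align}
If also $P\leq\delta M$ with $\delta<1$, then $L^*\leq2N\log\frac{10N}{1-\delta}$, whatever the value of $M$.
\end{corollary}

\begin{Proof}
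Since $M<2P$, we have $\log\frac Mg\leq4+\log\frac P{8g}\leq5\max\{1,\log\frac P{8g}\}$. With $N-1\geq\frac N2$, this gives the lower bound. Since $\frac Mg>2$, we have $2\log\frac{10M}g\leq9\log\frac Mg$. The last claim follows from $\frac Mg\leq\frac{NM}{r}\leq\frac N{1-\delta}$.
\end{Proof}

The next corollary concerns the leading constant.

\begin{corollary}\label{cor2}
Along any sequence of parameters with $N\geq2$, $\frac M2<P\leq M-3$, $\frac Mg\to\infty$ and $N+r\to\infty$,
\begin{align}
(1-o(1))\,N\log\frac Mg\;\leq\; L^*\;\leq\;(2+o(1))\,N\log\frac Mg
\end{align}
If in addition $g=M^{o(1)}$, then $L^*=(1+o(1))\,N\log M$.
\end{corollary}

\begin{Proof}
Both upper bounds follow from (\ref{explicit}). For the lower bound, it suffices to treat subsequences on which $N\to\infty$ or $N$ is constant. In the first case, we use (\ref{explicit}). In the second case, $r\to\infty$, and we use (\ref{sharp}) with $\frac P{4r}\geq\frac1{8N}\cdot\frac Mg$. Finally, $g=M^{o(1)}$ gives $\log\frac Mg=(1-o(1))\log M$.
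\end{Proof}

Thus, the $N^2\log M$ bits of \cite{BU} can always be reduced to $N\log(2M)$ bits. In the last regime of Corollary~\ref{cor2}, no scheme does asymptotically better. When a fixed fraction of the messages is undesired, the dependence on $M$ disappears.

We do not close the factor of 2 in Corollary~\ref{cor2}. It is the gap between the Plotkin bound, which requires an alphabet of order $\frac Mg$, and algebraic geometry codes, which use an alphabet of order $(\frac Mg)^2$. Theorem~\ref{thm1} shows that for large $N$ this gap cannot be narrowed for MPIR without also narrowing it for codes.

Our last result shows that the picture changes when a very small loss is allowed.

\begin{theorem}\label{thm3}
For $N\geq2$ and $\frac M2\leq P<M$, there is a perfectly private zero-error scheme for one-bit messages, with query-dependent answer lengths, whose expected number of downloaded bits is at most
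\begin{align}\label{onebit}
P+\frac rN+3N^3M\exp\Big(-\frac{r^2}{2N^4M}\Big)
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec:onebit}. The first two terms of (\ref{onebit}) are the download at capacity. For fixed $N$ and $\frac PM$, the third term is $e^{-\Omega(M)}$. The reason for the contrast with Theorem~\ref{thm2} is that, at capacity, every query must serve every desired set perfectly, which is a minimum distance condition. Near capacity, it is enough that a random query serves a given desired set with high probability.

\section{Achievability Proof for the Exact Capacity}\label{sec:ach}

In this section, we turn a linear code into a capacity-achieving scheme. Each database reads one symbol of each message and returns a syndrome of these $M$ symbols. In \cite{BU}, the undesired symbols are downloaded uncoded from one database and cancelled at the others. Here, all databases read the same undesired symbols, and each supplies a share of the equations that determine them.

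\subsection{Motivating Example: $M=5$, $P=3$ Messages, $N=2$ Databases}

Let the messages be $a,b,c,d,e$, each with two symbols of $\F_3$. A query names one symbol of each message and a sign vector $v\in\{1,-1\}^5$. The database returns four equations that determine the five named symbols up to adding a multiple of $v$.

To retrieve $a,b,c$, the user picks the first query uniformly at random. It forms the second query by switching to the other symbol of each of $a,b,c$ and flipping the sign for $e$. The second query is then also uniform, so the scheme is private. Table~\ref{tab} shows the answers when the first sign vector is $(1,1,1,1,1)$.

\begin{table}[h]
\centering
\caption{The answers for $M=5$, $P=3$, $N=2$.}\label{tab}
\begin{tabular}{|c|c|}
\hline
Database 1 & Database 2\\ \hline
$a_1-d_1,\;\; b_1-d_1,\;\; c_1-d_1$ & $a_2-d_1,\;\; b_2-d_1,\;\; c_2-d_1$\\ \hline
$e_1-d_1$ & $e_1+d_1$\\ \hline
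\end{tabular}
\end{table}

The last row gives $d_1$, and the first row then gives the six desired symbols. The sum rate is $\frac68=\frac34$, which equals (\ref{capacity}).

\subsection{General Achievable Scheme}

Let $q\geq3$, and suppose that an $\F_q$-linear code satisfies (\ref{codeparams}) with $j=N$. Its dimension is at least $r-\lfloor\frac rN\rfloor$. Write $r=\kappa_1+\cdots+\kappa_N$ with each $\kappa_n\in\{\lfloor\frac rN\rfloor,\lceil\frac rN\rceil\}$. For each $n$, fix a subcode of dimension $r-\kappa_n$ and a parity-check matrix $\bh_n\in\F_q^{(P+\kappa_n)\times M}$ for it. The rows of $\bh_n$ are independent. By the minimum distance, any $P$ of its columns are independent.

A \emph{monomial matrix} is a permutation matrix whose ones are replaced by non-zero scalars. The following lemma makes the shares of the $N$ databases complementary.

\begin{lemma}[Alignment]\label{align}
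Let $q\geq3$, and let $\bk_n\in\F_q^{\kappa_n\times r}$ have full row rank for $n=1,\ldots,N$, where $\sum_n\kappa_n=r$. Then there are monomial matrices $\bs_1,\ldots,\bs_N$ such that stacking $\bk_1\bs_1,\ldots,\bk_N\bs_N$ gives an invertible matrix.
\end{lemma}

\begin{Proof}
Partition $[r]$ into blocks of sizes $\kappa_1,\ldots,\kappa_N$. Permute the columns of $\bk_n$ so that those in block $n$ are independent, and multiply column $i$ by a variable $z_{n,i}$. Each variable occurs in only one column of the stacked matrix, so the determinant has degree at most one in each variable. It is a non-zero polynomial, because setting $z_{n,i}=1$ for $i$ in block $n$ and $z_{n,i}=0$ otherwise gives an invertible block diagonal matrix. A non-zero polynomial of degree at most one in each variable cannot vanish on a product of sets of size at least two. Since $q-1\geq2$, some choice of non-zero values makes the determinant non-zero.
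\end{Proof}

Each message consists of $N$ symbols $w_i(j)\in\F_q$, indexed by $j\in\mathbb{Z}_N$. The user proceeds as follows, making all random choices independently.

\begin{enumerate}
\item \textit{Index preparation:} The user draws $j_1,\ldots,j_M$ uniformly from $\mathbb{Z}_N$. Database $n$ will read the vector $\mathbf{x}_n\in\F_q^M$ whose $i$th entry is $w_i(j_i+n)$ for $i\in\cp$ and $w_i(j_i)$ for $i\notin\cp$. Thus, the undesired part of $\mathbf{x}_n$ is the same vector $\mathbf{y}\in\F_q^r$ for all $n$.

\item \textit{Choice of columns:} For each $n$, the user picks a uniformly random set of $P$ columns of $\bh_n$. Let $\bh_n'$ consist of these columns and $\bh_n''$ of the others. Let the $\kappa_n$ rows of $\mathbf{E}_n$ be a basis of the left null space of $\bh_n'$. Since $\bh_n$ has full row rank, so does $\bk_n=\mathbf{E}_n\bh_n''$.

\item \textit{Alignment:} The user finds $\bs_1,\ldots,\bs_N$ as in Lemma~\ref{align}.

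\item \textit{Randomization:} The user draws a uniform $r\times r$ monomial matrix $\bs$ and uniform $P\times P$ monomial matrices $\mathbf{T}_1,\ldots,\mathbf{T}_N$. It forms $\bg_n$ by placing the columns of $\bh_n'\mathbf{T}_n$ in the positions $\cp$ and the columns of $\bh_n''\bs_n\bs$ in the positions $\bar\cp$.

\item \textit{Download:} The user sends $\bg_n$ and the $M$ symbol indices to database $n$, which returns $A_n=\bg_n\mathbf{x}_n$.
\end{enumerate}

\subsection{Decodability, Privacy, and Calculation of the Achievable Rate}

For the reliability: The user computes $\mathbf{E}_nA_n=\bk_n\bs_n\bs\mathbf{y}$ for every $n$. By step 3, these $r$ equations determine $\mathbf{y}$. After cancelling $\mathbf{y}$ from $A_n$, the user recovers the desired part of $\mathbf{x}_n$, because $\bh_n'\mathbf{T}_n$ has independent columns. As $n$ varies, this gives all $N$ symbols of each desired message.

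For the privacy: The symbol indices sent to one database are independent and uniform. Given the column sets of step 2, the matrices $\mathbf{T}_n$ and $\bs_n\bs$ are independent uniform monomial matrices. The column set for database $n$ is itself uniform. Hence, $\bg_n$ equals $\bh_n$ times a uniform $M\times M$ monomial matrix, independently of the indices and for every $\cp$.

To calculate the rate: The user downloads $\sum_n(P+\kappa_n)=NP+r$ symbols and obtains $NP$ desired symbols. The sum rate equals (\ref{capacity}) and the message size is $N\log q$. This proves the upper bound in Theorem~\ref{thm1}.

\subsection{Choice of the Code}\label{sec:choice}

Let $q$ be the smallest power of 2 with $q\geq M$, so that $4\leq q<2M$. A Reed--Solomon code of length $M$ and dimension $r$ over $\F_q$ gives $L^*\leq N\log(2M)$. If $r<N$, then $g=1$, and this already proves the upper bound in (\ref{explicit}). We may therefore assume that $g_0=\lfloor\frac rN\rfloor\geq1$, so that $g\leq2g_0$. We use two known results.

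\begin{enumerate}
\item A function field over $\F_q$ of genus $\gamma$ with at least $M$ rational places gives, from a divisor of degree $r-1$, a linear code of length $M$, dimension at least $r-\gamma$, and minimum distance at least $M-r+1=P+1$ \cite[Chapter~2]{Sti}.

\item For every prime power $\ell$, there is a tower $T_1\subset T_2\subset\cdots$ of function fields over $\F_{\ell^2}$ with the following properties \cite{GS}. The field $T_1$ is rational, each $T_{m+1}/T_m$ is Galois of degree $\ell$, and the genus of $T_m$ is less than $\ell^m$. Moreover, $\ell^2-\ell$ rational places of $T_1$ split completely in every $T_m$.
\end{enumerate}

To fit an arbitrary length $M$, we use intermediate fields of the tower, as in \cite{Ballet}. Let $\ell$ be the smallest power of 2 with $\ell\geq1+\frac{2M}{g_0}$. Then
\begin{align}
\ell<2+\frac{4M}{g_0}\leq\frac{5M}{g_0}\leq\frac{10M}{g}
\end{align}
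Let $b\geq1$ be the smallest power of 2 with $(\ell^2-\ell)b\geq M$. If $b=1$, we use $T_1$, which has genus 0. Otherwise, choose $m$ with $\ell^{m-1}<b\leq\ell^m$. The Galois group of $T_{m+1}/T_m$ is a 2-group, so there is a field $E$ between $T_m$ and $T_{m+1}$ with $[E:T_1]=b$. It has at least $(\ell^2-\ell)b\geq M$ rational places. If $\gamma$ is its genus, the Hurwitz formula for $T_{m+1}/E$ gives $\frac{\ell^m}{b}(\gamma-1)<\ell^{m+1}$. Hence,
\begin{align}
\gamma\leq\ell b<\frac{2M}{\ell-1}\leq g_0
\end{align}
where the second inequality follows from the minimality of $b$. In both cases, we obtain a code of dimension at least $r-g_0$. Thus $q_{\rm lin}(N)\leq\ell^2\leq(\frac{10M}g)^2$, which completes the proof of the upper bound in (\ref{explicit}).

\subsection{Further Examples}

For $M=12$, $P=8$, $N=2$, we need dimension 2 and distance 9. Repeating each coordinate of the ternary $[4,2,3]$ code three times gives such a code. Two ternary symbols per message are again enough.

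For $M=64$ and $N=2$, the Hermitian function field over $\F_{16}$ has genus 6 and 65 rational places. It gives capacity-achieving schemes with 8-bit messages for all $33\leq P\leq52$. The Reed--Solomon scheme of \cite{BU} uses at least 24 bits.

\section{Achievability Proof for One-Bit Messages}\label{sec:onebit}

A one-bit message cannot be divided among the databases. Instead, we assign each desired message to a random database, and we replace the code by random binary matrices. The resulting queries are almost private, and a final step makes them perfectly private. Let
\begin{align}
\tau=\frac{r}{2N^2},\qquad \epsilon=\exp\Big(-\frac{2\tau^2}{M}\Big),\qquad \eta=3N^2\epsilon
\end{align}
The third term of (\ref{onebit}) equals $\eta NM$. If $\eta\geq1$, downloading all the messages from one database satisfies (\ref{onebit}). We therefore assume $\eta<1$.

\subsection{General Achievable Scheme}

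An ordinary query is a set $\cs\subseteq[M]$ with a binary $m\times|\cs|$ matrix $\bg$, and its answer is $\bg W_\cs$. The special query $\star$ asks for all $M$ bits. Let
\begin{align}
y(\cs)=\frac{|\cs|}{N}+\frac{P(N-1)}{N^2},\qquad \mathcal{V}=\Big\{0,\frac1{N^2},\ldots,\frac{N^2-1}{N^2}\Big\}
\end{align}
We define a reference distribution $\mu$ on ordinary queries. The set $\cs$ contains each index independently with probability $\frac1N$. The number of rows is $m=\lfloor y(\cs)+V\rfloor$, with $V$ uniform on $\mathcal{V}$ and independent of $\cs$. The matrix $\bg$ is uniform. Under $\mu$, the expected answer length is
\begin{align}\label{meanlength}
\mathbb{E}[m]=\mathbb{E}[y(\cs)]=\frac PN+\frac r{N^2}
\end{align}
For a desired set $\cp$, the following steps define a distribution $\pi$ on $N$-tuples of queries.

\begin{enumerate}
\item \textit{Sets:} Assign each index of $\cp$ independently to a uniformly random database, and let $\cp_n$ be the set assigned to database $n$. Let $\cu$ contain each index of $\bar\cp$ independently with probability $\frac1N$. Put $\cs_n=\cp_n\cup\cu$.

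\item \textit{Answer lengths:} Draw $V_1$ uniformly from $\mathcal{V}$. For $n=1,\ldots,N$, let $m_n$ and $V_{n+1}$ be the integer and fractional parts of $y(\cs_n)+V_n$. Each $V_n$ is uniform on $\mathcal{V}$ and independent of the sets, so $(\cs_n,m_n)$ is distributed as under $\mu$. Since $\sum_ny(\cs_n)=P+|\cu|$ is an integer, $\sum_nm_n=P+|\cu|$.

\item \textit{Exceptional case:} If $y(\cs_n)-|\cp_n|<\tau$ for some $n$, then all queries are $\star$.

\item \textit{Matrices:} Otherwise, the integers $\kappa_n=m_n-|\cp_n|$ are non-negative, exceed $\tau-1$, and sum to $|\cu|$. The answers $\bg_nW_{\cs_n}$, $n=1,\ldots,N$, form a square linear system in the bits $W_{\cp\cup\cu}$. Draw $(\bg_1,\ldots,\bg_N)$ uniformly among the choices that make this system invertible. Such choices exist, since database $n$ can return the bits in $\cp_n$ and its own $\kappa_n$ of the bits in $\cu$.
\end{enumerate}

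\subsection{Decodability, Privacy, and Calculation of the Download Cost}

For the reliability: Every tuple drawn from $\pi$ determines $W_\cp$. So does every tuple that contains $\star$.

For the privacy: We first show that the marginal $\pi_n$ of the $n$th query is close to $\mu$. The variable
\begin{align}
y(\cs_n)-|\cp_n|=\frac{|\cu|}{N}-\Big(1-\frac1N\Big)\Big(|\cp_n|-\frac PN\Big)
\end{align}
has mean $2\tau$ and is a sum of $M$ independent terms, each in an interval of length at most 1. By Hoeffding's inequality \cite{Hoeffding} and a union bound, step 3 applies with probability at most $N\epsilon$.

In step 4, call $\bg_n$ \emph{regular} if its rows are independent and its columns indexed by $\cp_n$ are independent. The vectors in the row space of a regular $\bg_n$ that vanish on $\cp_n$ form a $\kappa_n$-dimensional subspace of $\F_2^\cu$. The system is invertible exactly when all $N$ matrices are regular and $\F_2^\cu$ is the direct sum of their subspaces. A change of basis of $\F_2^\cu$ maps any $\kappa_n$-dimensional subspace to any other, so all regular $\bg_n$ have the same number of invertible completions. Hence, $\bg_n$ is uniform over the regular matrices. A uniform matrix fails to be regular with probability at most
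\begin{align}
2^{-\kappa_n}+2^{-(|\cu|-\kappa_n)}\leq4\cdot2^{-\tau}\leq4\epsilon
\end{align}
where the first inequality uses $|\cu|-\kappa_n=\sum_{n'\neq n}\kappa_{n'}>\tau-1$, and the second uses $\tau\leq\frac M8$. The total variation distance between $\pi_n$ and $\mu$ is therefore at most $(N+4)\epsilon\leq\frac\eta N$.

We now remove this distance. Multiply the probability of each tuple $(u_1,\ldots,u_N)$ by $\min_n\min\{1,\mu(u_n)/\pi_n(u_n)\}$. This removes mass at most $\eta$. After scaling down if necessary, we obtain a measure $\pi'\leq\pi$ of mass $1-\eta$ whose marginals satisfy $\pi_n'\leq\mu$. Thus $\rho_n=(\mu-\pi_n')/\eta$ is a probability distribution. With $\delta_\star$ denoting the point mass at $\star$, the user draws its queries from
\begin{align}
\frac{1}{1+\eta}\Big(\pi'+\eta\,(\rho_1\times\delta_\star\times\cdots\times\delta_\star)+\eta\,(\delta_\star\times\rho_2\times\cdots\times\rho_N)\Big)
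\end{align}
Every tuple in the support determines $W_\cp$. Each database sees the distribution $\frac{\mu+\eta\delta_\star}{1+\eta}$, which does not depend on $\cp$.

To calculate the download cost: By (\ref{meanlength}), the expected number of downloaded bits is at most $P+\frac rN+\eta NM$. This proves Theorem~\ref{thm3}.

\section{Converse Proof}

In this section, we fix an arbitrary capacity-achieving scheme with $\frac M2<P<M$, so that $1\leq r<P$. By a \emph{query} $u$ we mean a database together with a query value that it receives with positive probability. Its answer $A_u$ is a function of $W_{[M]}$. A \emph{tuple for $\cp$} is a list $(u_1,\ldots,u_N)$ that has positive probability when the desired set is $\cp$. By privacy, every query belongs to a tuple for every $\cp$. We define
\begin{align}
f_u(\cs)=H(A_u|W_{\bar\cs}),\qquad e_i(u)=f_u(\{i\}),\qquad e_\cs(u)=\sum_{i\in\cs}e_i(u)
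\end{align}
We have $f_u(\emptyset)=0$ and $0\leq e_i(u)\leq L$. Since $f_u(\cs)=H(A_u,W_{\bar\cs})-|\bar\cs|L$, the function $f_u$ is submodular. The letter $\cR$ always denotes a set of $r$ indices.

\subsection{The Structure of Capacity-Achieving Schemes}

We first collect the conditions for equality in the converse of \cite{BU}. The strict inequality $P>\frac M2$ is essential here.

\begin{lemma}[Equality Conditions]\label{equality}
For every tuple $(u_1,\ldots,u_N)$ for $\cp$:
\begin{enumerate}
\item[(a)] For $i\in\cp$, the $N$ answers are independent given all messages other than $W_i$, and $\sum_ne_i(u_n)=L$.
\item[(b)] Given $W_\cp$, each of the $N$ answers determines the others, and $\sum_nH(A_{u_n})=PL+f_{u_1}(\bar\cp)$.
\end{enumerate}
Moreover, for every query $u$:
\begin{enumerate}
\item[(c)] $f_u(\cs)=e_\cs(u)$ whenever $|\cs|\leq P$.
\end{enumerate}
\end{lemma}

\begin{Proof}
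Write $A=(A_{u_1},\ldots,A_{u_N})$. By the reliability constraint, for $\cs\subseteq\cp$,
\begin{align}
\sum_nf_{u_n}(\cs)&\geq H(A|W_{\bar\cs})=|\cs|L\label{ineq1}\\
\sum_nH(A_{u_n})&\geq H(A)=PL+H(A|W_\cp)\geq PL+\frac1N\sum_nf_{u_n}(\bar\cp)\label{ineq2}
\end{align}
where the last step uses $H(A|W_\cp)\geq f_{u_n}(\bar\cp)$ for each $n$. Let $F(\cs)$ be the expectation of $\sum_nf_{u_n}(\cs)$ over the random tuple. By privacy, it does not depend on $\cp$. Taking expectations gives $F(\cs)\geq|\cs|L$ for all $|\cs|\leq P$, and
\begin{align}
D\geq PL+\frac{F(\bar\cp)}{N}\geq PL+\frac{rL}N
\end{align}
The scheme achieves the capacity, so $F(\cR)=rL$ for every $\cR$, and (\ref{ineq2}) is tight for every tuple. This proves (b).

Let $F_s$ be the average of $F(\cs)$ over the sets of size $s$. By submodularity, $F_s-sL$ is concave in $s$. It is non-negative for $0\leq s\leq P$ and vanishes at the interior point $s=r$, so it vanishes on this whole range. Hence, $F(\cs)=|\cs|L$ for every $|\cs|\leq P$. Then (\ref{ineq1}) is tight for every tuple, which gives (a). Finally, $f_u(\cs)\leq e_\cs(u)$ by submodularity. Since $F(\cs)=\sum_{i\in\cs}F(\{i\})$, equality holds for every query, which is (c).
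\end{Proof}

The next lemma is the main step. It says that a database first compresses each message separately, and then reports which of several codes contains the resulting word. We define
\begin{align}
k(u)=e_{[M]}(u)-H(A_u)
\end{align}

\begin{lemma}[Structure]\label{structure}
For every query $u$, the numbers $q_i=2^{e_i(u)}$ are integers, and
\begin{align}
A_u=\psi\big(\phi_1(W_1),\ldots,\phi_M(W_M)\big)
\end{align}
where $\phi_i(W_i)$ is uniform on $[q_i]$ and every level set of $\psi$ is a code of minimum distance at least $P+1$. One of these codes, denoted by $\cc(u)$, has at least $2^{k(u)}$ words. For every tuple for $\cp$, with $\cR=\bar\cp$,
\begin{align}
\sum_ne_i(u_n)&=L,&& i\in\cp\label{desired}\\
e_i(u_1)=\cdots&=e_i(u_N),&& i\in\cR\label{undesired}\\
\sum_nk(u_n)&=(N-1)\,e_\cR(u_1)\label{balance}
\end{align}
\end{lemma}

\begin{Proof}
For $w\in\cx^M$, let $B_{u,i}(w)$ be the set of values that can replace $w_i$ without changing $A_u(w)$.

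\textit{Product sets.} Let $|\cs|\leq P$. Since $H(W_\cs|A_u,W_{\bar\cs})=|\cs|L-f_u(\cs)$, Lemma~\ref{equality}(c) gives
\begin{align}
H(W_\cs|A_u,W_{\bar\cs})=\sum_{i\in\cs}H(W_i|A_u,W_{[M]\setminus\{i\}})
\end{align}
Expand the left side by the chain rule, starting with any $i\in\cs$. Each term is at least the corresponding term on the right, so all are equal. Equality in the first term says that $W_i$ is independent of $W_{\cs\setminus\{i\}}$ given $(A_u,W_{\bar\cs})$. This holds for each $i\in\cs$, so the conditional support of $W_\cs$ is a product set. That is, for every $w$,
\begin{align}\label{box}
\big\{w'_\cs:\;w'_{\bar\cs}=w_{\bar\cs},\;A_u(w')=A_u(w)\big\}=\prod_{i\in\cs}B_{u,i}(w)
\end{align}

\textit{Separate compression.} We claim that $B_{u,i}(w)$ does not depend on $w_j$ for any $j\neq i$. Choose $\cp$ with $j\in\cp$ and $i\notin\cp$, and a tuple for $\cp$ that contains $u$. By Lemma~\ref{equality}(b), the set $B_{u_n,i}(w)$ is the same for all $n$, and we call it $B(w)$. Let $w$ and $w''$ differ only in coordinate $j$. By Lemma~\ref{equality}(a), the answers $A_{u_1}$ and $A_{u_2}$ are independent when only this coordinate varies. Hence, there is a $w'$ that agrees with $w$ outside coordinate $j$ and satisfies
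\begin{align}
A_{u_1}(w')=A_{u_1}(w),\qquad A_{u_2}(w')=A_{u_2}(w'')
\end{align}
Since $P\geq2$, we can apply (\ref{box}) with $\cs=\{i,j\}$. For $u_1$ it gives $B(w)=B(w')$, and for $u_2$ it gives $B(w')=B(w'')$. This proves the claim.

Therefore, the sets $B_{u,i}(w)$ form one fixed partition of $\cx$. Let $\phi_i(w_i)$ be the index of the part that contains $w_i$. Moving one coordinate within its part does not change $A_u$, so $A_u$ is a function $\psi$ of these indices.

\textit{Uniformity.} Take $\cp\ni i$ and a tuple for $\cp$ that contains $u$, and fix all messages other than $W_i$. The answers are then independent and determine $W_i$. Hence, $\prod_n\Pr[A_{u_n}=a_n]=1/|\cx|$ for all values $a_1,\ldots,a_N$ that are individually possible. Each answer is thus uniform on its range. So the parts of the partition have equal size, and their number is $2^{e_i(u)}$.

\textit{Distance and size.} Suppose that two words with the same value of $\psi$ agree outside a set $\cs$ with $|\cs|\leq P$. Choose preimages $w$ and $w'$ that agree outside $\cs$. By (\ref{box}), $w_i'\in B_{u,i}(w)$ for all $i\in\cs$, so the two words are equal. This proves the distance claim. The entropy of $(\phi_1(W_1),\ldots,\phi_M(W_M))$ given $A_u$ equals $k(u)$, so some level set has at least $2^{k(u)}$ words.

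\textit{Relations within a tuple.} Equations (\ref{desired}) and (\ref{undesired}) follow from parts (a) and (b) of Lemma~\ref{equality}. They give $\sum_ne_{[M]}(u_n)=PL+Ne_\cR(u_1)$. By parts (b) and (c), $\sum_nH(A_{u_n})=PL+e_\cR(u_1)$. Subtracting gives (\ref{balance}).
\end{Proof}

Two distinct words of $\cc(u)$ agree in at most $r-1$ coordinates. Thus, we have the Singleton bound
\begin{align}\label{singleton}
k(u)\leq e_\cR(u)\qquad\text{for every } u \text{ and every } \cR
\end{align}

\subsection{Converse Proof for Theorem~\ref{thm1}}\label{sec:code}

The alphabets of $\cc(u)$ may vary with the query and the coordinate. The following lemma finds a query whose code is large and whose alphabets are controlled.

\begin{lemma}[Extremal Query]\label{extremal}
There are a query $u$ and a set $\cR$ such that, with $a=\frac1re_\cR(u)$ and $t=\min_{i\in\cR}e_i(u)$,
\begin{align}\label{ext}
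k(u)\geq\Big(1-\frac1N\Big)ra,\qquad e_i(u)\leq t\;\;\text{for } i\notin\cR,\qquad \max\Big\{1,\frac LN\Big\}\leq t\leq a\leq\frac{L}{N-1}
\end{align}
\end{lemma}

\begin{Proof}
Choose a query and a set $\cR$ that together maximize $e_\cR$, and take a tuple for $\cp=\bar\cR$ that contains this query. By (\ref{undesired}), all its members have the same $a$ and $t$. By (\ref{balance}), one member $u$ has $k(u)\geq(1-\frac1N)ra$.

If $e_i(u_n)>t$ for some $n$ and some $i\notin\cR$, exchanging $i$ with a minimizing index of $\cR$ would increase $e_\cR(u_n)$. Hence, $e_i(u_n)\leq t$ for all such $n$ and $i$, and (\ref{desired}) gives $t\geq\frac LN>0$. Since $2^t$ is an integer, $t\geq1$. Finally, choose $\cR'\subset\cp$ of size $r$. Then
\begin{align}
(N-1)ra=\sum_nk(u_n)\leq\sum_ne_{\cR'}(u_n)=rL
\end{align}
where the three steps follow from (\ref{balance}), (\ref{singleton}) and (\ref{desired}), respectively.
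\end{Proof}

Take $u$ and $\cR$ from Lemma~\ref{extremal}, and let $q=2^t\geq2$. Outside $\cR$, the alphabets of $\cc(u)$ have at most $q$ symbols. For each $i\in\cR$, choose independently a uniformly random set of $q$ symbols, and keep the words that use only the chosen symbols. The expected number of words kept is at least
\begin{align}
2^{k(u)-ra+rt}\geq2^{rt-ra/N}\geq q^{\,r-r/(N-1)}
\end{align}
where the last step uses $a\leq\frac L{N-1}\leq\frac{Nt}{N-1}$. Some choice therefore gives a code that satisfies (\ref{codeparams}) with $j=N-1$. Hence, $\log q(N-1)\leq t\leq\frac L{N-1}$, which is the lower bound in (\ref{sandwich}).

\subsection{Converse Proof for Theorem~\ref{thm2}}\label{sec:plotkin}

We need a version of the Plotkin bound \cite{Plotkin} for unequal alphabets.

\begin{lemma}[Plotkin Bound]\label{plotkin}
Let $1\leq d\leq r$, and let $\cs$ and $\ct$ be disjoint sets with $|\cs|=r-d$ and $|\ct|=P$. If $e_\ct(u)\leq P\theta$ and $4(d-1)2^\theta\leq P$, then
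\begin{align}
k(u)<e_\cs(u)+\theta+\frac12
\end{align}
\end{lemma}

\begin{Proof}
Some $K\geq2^{k(u)-e_\cs(u)}$ words of $\cc(u)$ coincide on $\cs$. Any two of them agree in at most $d-1$ coordinates of $\ct$. We count the agreements on $\ct$ over all $K^2$ ordered pairs of these words, and obtain
\begin{align}
K^2P2^{-\theta}\leq K^2\sum_{i\in\ct}2^{-e_i(u)}\leq KP+K^2(d-1)\leq KP+\frac14K^2P2^{-\theta}
\end{align}
The first step follows from convexity. The second holds because, by the Cauchy--Schwarz inequality, coordinate $i$ contributes at least $K^22^{-e_i(u)}$ agreements. Hence, $K\leq\frac432^\theta<2^{\theta+1/2}$.
\end{Proof}

We first prove the lower bound in (\ref{explicit}). Take $u$ and $\cR$ from Lemma~\ref{extremal}, and suppose that $2^t\leq\frac P{8g}$. Let $d=\lceil\frac rN+\frac32\rceil$. Then $d\leq r$ because $r\geq3$, and $d-1\leq g+1\leq2g$. We apply Lemma~\ref{plotkin} with $\ct=\bar\cR$, $\theta=t$, and $\cs$ consisting of the $r-d$ indices of $\cR$ with the smallest $e_i(u)$. Since $1\leq t\leq a$, this gives
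\begin{align}
k(u)<(r-d)a+t+\frac12\leq\Big(r-d+\frac32\Big)a\leq\Big(1-\frac1N\Big)ra
\end{align}
which contradicts (\ref{ext}). Hence, $t\geq\max\{1,\log\frac P{8g}\}$, and the bound follows from $L\geq(N-1)t$.

We next prove (\ref{sharp}), for which we compare different tuples that share a query. Let $r\geq N+6$, and put $\lambda=\frac LN$ and $\theta=(1+\frac3r)\lambda$. By Lemma~\ref{extremal}, $\lambda\geq\frac{N-1}N\geq\frac12$. Suppose that (\ref{sharp}) fails, so that $2^\theta\leq\frac P{4r}$. Call a query $u$ \emph{small} if $k(u)\leq3\lambda$. We reach a contradiction in four steps.

\begin{enumerate}
\item \textit{Every tuple contains a small query.} If $e_\ct(u)\leq P\theta$ for some set $\ct$ of size $P$, then Lemma~\ref{plotkin} with $d=r$ gives $k(u)<\theta+\frac12\leq3\lambda$. By (\ref{desired}), every tuple for $\cp$ has a member with $e_\cp(u)\leq P\lambda$.

\item \textit{If $u$ is not small, then $e_\cR(u)>r\lambda$ for every $\cR$.} By step 1, the average of $e_i(u)$ over any $P$ indices exceeds $\theta$. So there is a set $\cR_0$ of size $r$ with $e_{\cR_0}(u)>r\theta=(r+3)\lambda$. Take a tuple for $\bar\cR_0$ that contains $u$. Another member is small, and by (\ref{undesired}) and (\ref{singleton}), each of the remaining $N-2$ members has $k\leq e_{\cR_0}(u)$. Then (\ref{balance}) gives $k(u)\geq e_{\cR_0}(u)-3\lambda>r\lambda$. The claim follows from (\ref{singleton}).

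\item \textit{If $e_\cR(u)\leq r\lambda$ for one $\cR$, then $e_\cR(u)\leq6\lambda$ for every $\cR$.} Suppose that $e_\cR(u)\leq r\lambda$, and take a tuple for $\bar\cR$ that contains $u$. By (\ref{undesired}) and step 2, all its members are small. Then (\ref{balance}) gives $e_\cR(u)\leq\frac{3N\lambda}{N-1}\leq6\lambda$. Exchanging one index of $\cR$ increases $e_\cR(u)$ by at most $L=N\lambda$. The new value is at most $(N+6)\lambda\leq r\lambda$, and so it is again at most $6\lambda$. Every set of size $r$ is reached by such exchanges.

\item \textit{Contradiction.} Take any tuple for any $\cp$, and a set $\cR'\subset\cp$ of size $r$. By (\ref{desired}), $\sum_ne_{\cR'}(u_n)=Nr\lambda$, so some member has $e_{\cR'}\leq r\lambda$. By step 3, this member has $e_{\bar\cp}\leq6\lambda$, and by (\ref{undesired}) so do all the members. By step 3 again, all the members have $e_{\cR'}\leq6\lambda$. This gives $r\leq6$, which is false.
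\end{enumerate}

This proves (\ref{sharp}) and completes the proof of Theorem~\ref{thm2}.

\section{Conclusions}

We studied the message size needed to attain the MPIR capacity exactly, in one round and with zero error, when more than half of the messages are desired. For $\frac M2<P<M$, we showed that every capacity-achieving scheme is built from codes of minimum distance greater than $P$, and that a non-binary linear code with a $1-\frac1N$ fraction of the MDS dimension is sufficient. For $\frac M2<P\leq M-3$, the minimum message size is $\Theta(N\log\frac Mg)$ bits with $g=\lceil\frac{M-P}N\rceil$. It equals $(1+o(1))N\log M$ when $M$ and $N+M-P$ tend to infinity and $g=M^{o(1)}$. In the rest of the regime of Corollary~\ref{cor2}, a factor of up to 2 remains open, which reflects the gap between the Plotkin bound and algebraic geometry codes. For fixed $N$ and fixed $\frac PM\in[\frac12,1)$, one-bit messages come within $e^{-\Omega(M)}$ of the optimal expected download. Our lower bounds do not apply to $P\leq\frac M2$.

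\end{document}
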